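# Sharp complexity constants for two-prox splitting in nonsmooth DC optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-prox method of Themelis, Hermans and Patrinos reduces the squared residual of a difference-of-convex (DC) program $g-h$ to $2\gamma\Delta/k$ in $k$ parallel rounds, that is, to $4\gamma\Delta/N$ in $N$ proximal evaluations. We improve both bounds. Alternating two stepsizes brings the constant $4$ arbitrarily close to $1$, for a whole range of $\gamma$ at once. The relaxation $\pi/2$, followed by a short refinement, lowers the constant $2$ to $8/\pi^2$ and only needs $g$ to be hypoconvex. Two lower bounds show that these constants are optimal among deterministic proximal methods, the first for the stepsize-uniform guarantee and the second on the hypoconvex class.

## I. Introduction

This paper studies the cost of finding stationary points of the DC program
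$$\operatorname*{minimize}_{s\in\mathbb R^p}\ \varphi(s):=g(s)-h(s)\tag{P}$$
when $g$ and $h$ are accessed through their proximal mappings. A point $x$ is *stationary* if $\partial g(x)\cap\partial h(x)\neq\emptyset$. The classical DCA [2] requires subgradients of $h$ and of the conjugate $g^*$. Themelis, Hermans and Patrinos [1] avoid them with the iteration
$$u=\operatorname{prox}_{\gamma h}(s),\qquad v=\operatorname{prox}_{\gamma g}(s),\qquad s^+=s+\lambda(v-u),\tag{1}$$
which is gradient descent on the DC envelope $\operatorname{env}_\gamma:=g^\gamma-h^\gamma$. See [3] for earlier work on this regularization, [4] for an independent derivation of (1), and [5] for high-order envelopes.

The main theorem of [1], Theorem 7 there, states that the best residual $\|u-v\|$ is $o(1/\sqrt k)$ and that bounded runs cluster at stationary points. With
$$\Delta:=\operatorname{env}_\gamma(s^0)-\inf\varphi$$
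and $\lambda=1$, its descent inequality gives $\min_{i<k}\|u^i-v^i\|^2\le2\gamma\Delta/k$. Each iteration is one *round* of two parallel *evaluations*.

The order $1/k$ is optimal for methods that treat the envelope as a smooth black box [6], but the constant has since been improved. The analysis in [7] gives $3\sqrt3/4\approx1.299$ with $\lambda=2/\sqrt3$. By [8], no constant stepsize does better on smooth functions, and the constant returns to $2$ as the lower curvature bound is removed. Numerically optimized fixed-step methods gain only marginally [9]. For smooth *convex* minimization, by contrast, the exact complexity over all methods is known [10].

On the DC side, the closest results are the $O(1/k)$ bounds on the Fenchel–Young gap of DCA [11], [12]. Carlier's inequality [13] converts these into residual bounds, when the subgradient oracles are available. Algorithm 1 below is a proximal counterpart of this argument. It formally becomes DCA as $M\to\infty$ and is a relative of the double-proximal method of [14].

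> **Algorithm 1. Two-prox method with two stepsizes**
>
> Fix $\gamma>0$, $M>1$ and $s^0$. Set $x^0=\operatorname{prox}_{\gamma h}(s^0)$ and $y^0=(s^0-x^0)/\gamma$.
> Let $(f_k,\tau_k)$ be $(g,M\gamma)$ for odd $k$ and $(h,\gamma/M)$ for even $k$. For $k=1,2,\dots$ compute
> $$s^k=x^{k-1}+\tau_ky^{k-1},\qquad x^k=\operatorname{prox}_{\tau_kf_k}(s^k),\qquad y^k=(s^k-x^k)/\tau_k.$$
> **Note:** the values $\mathcal E_k:=\operatorname{env}_{\tau_k}(s^k)$ are nonincreasing.

> **Algorithm 2. Two-prox method with refinement**
>
> Fix $\gamma>0$, $s^0$, and integers $k\ge1$, $m\ge8$.
>
> 1. Run (1) with $\lambda=\pi/2$ and any $v^i\in\operatorname{prox}_{\gamma g}(s^i)$, obtaining $(s^i,u^i,v^i)$ for $i\le k$.
> 2. Set $(s,u,v)=(s^i,u^i,v^i)$, where $i<k$ minimizes $\operatorname{env}_\gamma(s^i)-\operatorname{env}_\gamma(s^{i+1})$.
> 3. For $j=1,\dots,m$: set $\theta=(j-\frac12)(\frac{\pi}{2m})^2$ and $w=s+v-u$, and repeat $\lceil\frac{\ln m}{2\theta}\rceil$ times
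> $$z=w+(1-\theta)u,\quad v=\operatorname{prox}_{\frac{\gamma}{2-\theta}g}\big(\tfrac{z}{2-\theta}\big),\quad s=z-(1-\theta)v,\quad u=\operatorname{prox}_{\gamma h}(s).$$
> Record the resulting triple as $(s_j,u_j,v_j)$.
> 4. Return the recorded triple $(\hat s,\hat u,\hat v)$ with the smallest $\|u_j-v_j\|$.
>
> **Note:** for $m\approx k^{1/3}$, step 3 costs $o(k)$ rounds.

### A. Contributions

*a) Descent at every evaluation.* Under the assumptions of [1], Algorithm 1 reaches squared residual $\frac M{M-1}\frac{\gamma\Delta}{N-2}$ in $N$ evaluations. The corresponding leading constants are $4$ in [1] and $2.598$ through [7]. The bound comes from an exact identity that controls all stepsizes in $[\gamma/M,M\gamma]$ simultaneously.

*b) The constant $8/\pi^2$ without convexity of $g$.* Algorithm 2 reaches $(8/\pi^2+o(1))\gamma\Delta/N$ in $N$ rounds, where $8/\pi^2\approx0.811$. It only needs $g+\frac1{2\gamma}\|\cdot\|^2$ to be convex, so the envelope may be nonsmooth. It escapes the tight bounds of [7], [8] because its output is not an iterate of (1).

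*c) Matching lower bounds.* The leading constant of the stepsize-uniform bound in a) is optimal as $M\to\infty$, and $8/\pi^2$ is the exact asymptotic minimax constant for the class in b). Both statements cover all deterministic proximal methods, even with many parallel queries per round. For convex $g$ and the residual at a single stepsize, we determine the constant only within a factor of $2$.

### B. Paper organization

Section II collects notation and standard facts. Section III proves two properties of the envelope, which Section IV applies to the algorithms. Section V gives the lower bounds, and Section VI concludes.

## II. Notation and known facts

For $\tau>0$, the Moreau envelope $f^\tau(s)$ is the infimum of $f+\frac1{2\tau}\|\cdot-s\|^2$, and $\operatorname{prox}_{\tau f}(s)$ is the set of minimizers. For a closed convex set $K$, we write $\delta_K$, $\sigma_K$, $\Pi_K$ and $N_K$ for its indicator, support function, projection and normal cone. The canonical basis is $e_1,e_2,\dots$, and $E_j:=\operatorname{span}\{e_1,\dots,e_j\}$ with $E_0=\{0\}$. We use the convention $\infty-\infty=\infty$.

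**Fact 1** ([15], [16]). *Let $f$ be proper, lsc and convex.*

1. *$\operatorname{prox}_{\tau f}$ is single-valued and nonexpansive, and $x=\operatorname{prox}_{\tau f}(s)$ iff $(s-x)/\tau\in\partial f(x)$.*
2. *$f^\tau$ is convex, and $(\tau,s)\mapsto f^\tau(s)$ is continuously differentiable, with $\nabla f^\tau=(\mathrm{id}-\operatorname{prox}_{\tau f})/\tau$ and $\partial_\tau f^\tau=-\frac12\|\nabla f^\tau\|^2$.*

**Fact 2** (Wirtinger's inequality [17, Ch. VII]). *If $\zeta:[0,\frac\pi2]\to\mathbb R^p$ is Lipschitz and $\zeta(\frac\pi2)=0$, then $\int_0^{\pi/2}\|\zeta\|^2\le\int_0^{\pi/2}\|\dot\zeta\|^2$.*

## III. Two properties of the DC envelope

The first assumption below is that of [1]. It implies the second for every $\gamma>0$.

**Assumption I.** The functions $g,h:\mathbb R^p\to\mathbb R\cup\{\infty\}$ are proper, lsc and convex, and $\inf\varphi>-\infty$.

**Assumption II.** The same holds, except that convexity of $g$ is replaced by convexity of $G:=\gamma g+\frac12\|\cdot\|^2$. In this case $\partial g:=(\partial G-\mathrm{id})/\gamma$.

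We call $(s,u,v)$ a *proximal triple* if $u=\operatorname{prox}_{\gamma h}(s)$ and $v\in\operatorname{prox}_{\gamma g}(s)$. The latter inclusion is equivalent to $s\in\partial G(v)$. If $u=v$, then $u$ is stationary.

**Lemma 3** (Basic inequalities). *Under Assumption II, every $s$ belongs to a proximal triple $(s,u,v)$. Every such triple satisfies $\varphi(v)\le\operatorname{env}_\gamma(s)$ and*
$$\operatorname{env}_\gamma(s')\le\operatorname{env}_\gamma(s)-\tfrac1\gamma\langle v-u,s'-s\rangle+\tfrac1{2\gamma}\|s'-s\|^2\qquad\forall s'.\tag{2}$$

*Proof.* Since $g\ge h+\inf\varphi$, the function $g$ has an affine minorant, so $\operatorname{prox}_{\gamma g}(s)\ne\emptyset$. The first inequality follows from $h^\gamma(s)\le h(v)+\frac1{2\gamma}\|v-s\|^2$. For (2), subtract $h^\gamma(s')\ge h^\gamma(s)+\frac1\gamma\langle s-u,s'-s\rangle$ from
$$g^\gamma(s')\le g(v)+\tfrac1{2\gamma}\|v-s'\|^2=g^\gamma(s)+\tfrac1\gamma\langle s-v,s'-s\rangle+\tfrac1{2\gamma}\|s'-s\|^2.\qquad\blacksquare$$

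### A. Descent by changing the stepsize

**Definition 4** (Integrated residual). Under Assumption I, $(x,y)$ is a *graph pair* if $y\in\partial g(x)$ or $y\in\partial h(x)$. For such a pair, set
$$r_\tau(x,y):=\|\operatorname{prox}_{\tau g}(x+\tau y)-\operatorname{prox}_{\tau h}(x+\tau y)\|,\qquad\mathcal R(x,y):=\int_{\gamma/M}^{M\gamma}\frac{r_\tau(x,y)^2}{2\tau^2}\,d\tau.$$

Thus $r_\tau$ is the residual of (1) with stepsize $\tau$ at $s=x+\tau y$. By Fact 1, one of the two proximal points equals $x$ for every $\tau$.

**Lemma 5.** *Let Assumption I hold and let $(x,y)$ be a graph pair.*

1. *The derivative of $\tau\mapsto\operatorname{env}_\tau(x+\tau y)$ is $r_\tau^2/(2\tau^2)$ if $y\in\partial g(x)$, and $-r_\tau^2/(2\tau^2)$ if $y\in\partial h(x)$.*
2. *For every $\tau\in[\gamma/M,M\gamma]$,*
$$\Big(1-\frac{\gamma}{2M\tau}-\frac{\tau}{2M\gamma}\Big)\,r_\tau^2\le\tau\,\mathcal R(x,y),\tag{3}$$
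*and the factor in parentheses is positive.*

*Proof.* 1) For $f\in\{g,h\}$, Fact 1 gives
$$\frac d{d\tau}f^\tau(x+\tau y)=\langle\nabla f^\tau,y\rangle-\tfrac12\|\nabla f^\tau\|^2=\tfrac12\|y\|^2-\frac{\|x-\operatorname{prox}_{\tau f}(x+\tau y)\|^2}{2\tau^2}.$$
Subtract the identity for $h$ from the one for $g$.

2) The vector $y$ is a subgradient at $x$ of one of the two functions. Let $f$ be the other, and put $w_\tau=x-\operatorname{prox}_{\tau f}(x+\tau y)$. Then $\|w_\tau\|=r_\tau$ and $y+w_\tau/\tau\in\partial f(x-w_\tau)$. Monotonicity of $\partial f$ and the Cauchy–Schwarz inequality give
$$(r_\tau-r_t)(r_\tau/\tau-r_t/t)\le0\qquad\forall t,\tau>0.$$
Hence $r_t$ is nondecreasing in $t$ and $r_t/t$ is nonincreasing. Splitting the integral at $\tau$ yields
$$\mathcal R\ge\frac{r_\tau^2}{2\tau^2}\Big(\tau-\frac\gamma M\Big)+\frac{r_\tau^2}2\Big(\frac1\tau-\frac1{M\gamma}\Big),$$
which is (3). The two brackets are nonnegative and do not both vanish. ∎

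For $y\in\partial h(x)$, the first claim shows that $\mathcal R$ increases to the gap $g(x)+g^*(y)-\langle x,y\rangle$ as $M\to\infty$. In this limit, (3) is the inequality of [13].

### B. Descent with relaxation $\pi/2$

Inequality (2) bounds the decrease in a step of (1) from below in terms of the residual at its starting point. The next lemma uses the residuals along an auxiliary path instead, and obtains a larger constant.

**Lemma 6.** *Let Assumption II hold and let $(s_j,u_j,v_j)$, $j=0,\dots,m$, be any proximal triples. Put $T=\pi/2$, $\delta=T/m$, $d_j=v_j-u_j$, $w_j=s_j+d_j$ and, for $j\ge1$,*
$$t_j=(j-\tfrac12)\delta,\qquad q_j=\frac{w_j-w_{j-1}}{t_j\delta}.$$
*Then*
$$\gamma\big[\operatorname{env}_\gamma(s_0)-\operatorname{env}_\gamma(s_0+Td_0)\big]\ge\frac{\pi^2}{8m}\,\Sigma,\qquad\Sigma:=\sum_{j=1}^m\Big(\|d_j\|^2-\|d_j-q_j\|^2-\frac{T^2}m\|q_j\|^2\Big).\tag{4}$$

*Proof.* Replacing $(g,h)$ by $(\gamma g,\gamma h)$, translating, and adding a constant, we may assume $\gamma=1$, $s_0=0$ and $\operatorname{env}_1(0)=0$. Let $\psi=\frac12\|\cdot\|^2-\operatorname{env}_1$ and $b_j=\langle w_j,s_j\rangle-\psi(s_j)$. Then (2) reads
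$$\psi(s)\ge\langle w_j,s\rangle-b_j\qquad\forall s.\tag{5}$$

*Step 1: a bound on $b_m$.* We have $b_0=0$, and (5) at $s=0$ gives $b_j\ge0$. Inequality (5) with index $j-1$ at $s=s_j$ gives
$$b_j-b_{j-1}\le\langle w_j-w_{j-1},s_j\rangle=t_j\delta\,\langle q_j,w_j-d_j\rangle.$$
Since $b_j\ge0$ and $t_1<\dots<t_m<T$, summation by parts yields
$$\frac{b_m}T\le\sum_{j=1}^m\frac{b_j-b_{j-1}}{t_j}\le\delta\sum_{j=1}^m\langle q_j,w_j-d_j\rangle.\tag{6}$$

*Step 2: passing to an integral.* Let $q(t)=q_j$ on $I_j=((j-1)\delta,j\delta]$, and let $w(t)=d_0+\int_0^t\tau q(\tau)\,d\tau$. Then $w(j\delta)=w_j$, and $\langle q_j,w_j-w(t)\rangle\le T(j\delta-t)\|q_j\|^2$ on $I_j$. Hence
$$\delta\langle q_j,w_j\rangle\le\int_{I_j}\langle q,w\rangle+\tfrac12T\delta^2\|q_j\|^2.$$
Inserting this and $2\langle q_j,d_j\rangle=\|q_j\|^2+\|d_j\|^2-\|d_j-q_j\|^2$ in (6), we get
$$\frac{b_m}T\le J-\frac\delta2\Sigma,\qquad J:=\int_0^T\big(\langle q,w\rangle-\tfrac12\|q\|^2\big).\tag{7}$$

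*Step 3: a bound on $J$.* Let $z(t)=d_0-\int_t^Tq$, so that $\dot z=q$, $\dot w=t\dot z$ and $z(T)=d_0$. Two integrations by parts give
$$\int_0^T\langle q,w\rangle=\langle d_0,w_m\rangle-\langle z(0),d_0\rangle-\tfrac T2\|d_0\|^2+\tfrac12\int_0^T\|z\|^2.$$
Put $\zeta(t)=z(t)-d_0\sin t$, which vanishes at $T$. We have $\int_0^T\cos2t\,dt=0$ and $\int_0^T\frac d{dt}\big(\langle\zeta,d_0\rangle\cos t\big)dt=-\langle z(0),d_0\rangle$. Expanding the squares and using Fact 2 therefore gives
$$\langle z(0),d_0\rangle+\tfrac12\int_0^T\big(\|\dot z\|^2-\|z\|^2\big)=\tfrac12\int_0^T\big(\|\dot\zeta\|^2-\|\zeta\|^2\big)\ge0.$$
It follows that $J\le\langle d_0,w_m\rangle-\frac T2\|d_0\|^2$.

Finally, (5) with $j=m$, together with (7), gives
$$-\operatorname{env}_1(Td_0)=\psi(Td_0)-\tfrac{T^2}2\|d_0\|^2\ge T\Big(\langle d_0,w_m\rangle-\tfrac T2\|d_0\|^2-\frac{b_m}T\Big)\ge\frac{T\delta}2\Sigma.$$
Since $T\delta/2=\pi^2/(8m)$, this is (4). ∎

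## IV. The algorithms

Both algorithms use envelope values to select one index. These only require the values of $g$ and $h$ at proximal points already computed. In Algorithm 1, for instance, the two proximal points that define $\mathcal E_k$ are $x^{k-1}$ and $x^k$.

### A. Alternating two stepsizes

**Theorem 7.** *Under Assumption I, the iterates $(x^k,y^k)$ of Algorithm 1 are graph pairs, and*
$$\mathcal E_1\le\operatorname{env}_\gamma(s^0),\qquad\mathcal E_{k+1}=\mathcal E_k-\mathcal R(x^k,y^k)\quad(k\ge1).\tag{8}$$
*Moreover:*

1. *After $N\ge3$ evaluations, let $j\in\{1,\dots,N-2\}$ minimize $\mathcal E_j-\mathcal E_{j+1}$. Then*
$$\mathcal R(x^j,y^j)\le\frac\Delta{N-2},\qquad r_\gamma(x^j,y^j)^2\le\frac M{M-1}\,\frac{\gamma\Delta}{N-2},$$
*and both quantities are $o(1/N)$ on each fixed instance.*
2. *Every cluster point $(x,y)$ of $(x^k,y^k)$ satisfies $y\in\partial g(x)\cap\partial h(x)$ and $\varphi(x)=\lim\mathcal E_k$.*
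3. *If $\varphi$ has bounded sublevel sets, then $(x^k)$ is bounded. If in addition $h$ is real-valued, then $(y^k)$ is bounded.*

*Proof.* By Fact 1, $y^k\in\partial g(x^k)$ for odd $k$ and $y^k\in\partial h(x^k)$ for even $k$. Both $s^k$ and $s^{k+1}$ have the form $x^k+\tau y^k$. Between them, $\tau$ falls from $M\gamma$ to $\gamma/M$ if $k$ is odd, rises from $\gamma/M$ to $M\gamma$ if $k\ge2$ is even, and rises from $\gamma$ to $M\gamma$ if $k=0$. Integrating Lemma 5(1) gives (8).

1) By Lemma 3, $\mathcal E_k\ge\inf\varphi$, so $\sum_{k\ge1}\mathcal R(x^k,y^k)\le\Delta$. This proves the claims on $\mathcal R$. Those on $r_\gamma$ follow from (3).

2) By (3), $\|x^{k+1}-x^k\|=r_{\tau_{k+1}}(x^k,y^k)\to0$, and so $y^{k+1}-y^k=(x^k-x^{k+1})/\tau_{k+1}\to0$. Thus $(x,y)$ is a cluster point of both the odd and the even iterates, and it lies in the closed graphs of $\partial g$ and $\partial h$. Continuity of the envelope along an odd subsequence gives $\lim\mathcal E_k=\operatorname{env}_{M\gamma}(x+M\gamma y)=\varphi(x)$.

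3) For odd $k$, Lemma 3 gives $\varphi(x^k)\le\mathcal E_1$. For even $k$ we have $y^k\in\partial h(x^k)$, and a real-valued convex function has bounded subgradients on bounded sets. Since consecutive differences vanish, both claims follow. ∎

**Remark 8.** A condition on $h$ is needed in the last claim, and also in the boundedness claim of [1, Thm. 7]. Take $g=\delta_{[0,1]}$ and $h(x)=-\sqrt x$ on $[0,\infty)$. Then $\varphi$ is coercive but has no stationary point, so neither Algorithm 1 nor (1) has a bounded run.

### B. Relaxation and refinement

**Theorem 9.** *Under Assumption II, Algorithm 2 uses at most $k+1+2m^2\ln^2m$ rounds and returns a proximal triple with*
$$\|\hat u-\hat v\|^2\le\frac{m+1}{m-7}\cdot\frac{8\gamma}{\pi^2}\,\min_{i<k}\big[\operatorname{env}_\gamma(s^i)-\operatorname{env}_\gamma(s^{i+1})\big]\le\frac{m+1}{m-7}\cdot\frac{8\gamma\Delta}{\pi^2k}.\tag{9}$$
*Moreover:*

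1. *With $m=\lceil k^{1/3}\rceil$ and the largest $k$ that fits a budget of $N$ rounds,*
$$\|\hat u-\hat v\|^2\le\big(1+O(N^{-1/3}\ln^2N)\big)\frac{8\gamma\Delta}{\pi^2N},$$
*where the implied constant is absolute. On each fixed instance, $\|\hat u-\hat v\|=o(1/\sqrt N)$.*
2. *If step 1 is continued indefinitely, then $u^i-v^i\to0$, and $\operatorname{prox}_{\gamma h}(s_\star)$ is stationary for every cluster point $s_\star$ of $(s^i)$.*

*Proof.* As before, assume $\gamma=1$. Let $(s_0,u_0,v_0)$ be the triple selected in step 2, let $D$ be its envelope decrease, and adopt the notation of Lemma 6. Since $T-T^2/2>1/3$, inequality (2) gives
$$\operatorname{env}_1(s^i)-\operatorname{env}_1(s^{i+1})\ge\tfrac13\|u^i-v^i\|^2.\tag{10}$$
In particular $\|d_0\|^2\le3D$. Telescoping gives $D\le\Delta/k$.

*The inner loop.* Fix $j$, so that $\theta=t_j\delta\in(0,1)$ and $w=w_{j-1}$. The update of $v$ minimizes the strongly convex function $G+\frac{1-\theta}2\|\cdot\|^2-\langle z,\cdot\rangle$. Hence $s=z-(1-\theta)v\in\partial G(v)$, and every pass produces a proximal triple.

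Index the passes by $i=1,\dots,n$, give the incoming triple the index $0$, and put $z^{(0)}=s^{(0)}+(1-\theta)v^{(0)}$. Since $v^{(i)}\in\partial G^*(s^{(i)})$, for all $0\le i\le n$ we have
$$u^{(i)}=\operatorname{prox}_h\big(\operatorname{prox}_{(1-\theta)G^*}(z^{(i)})\big),\qquad z^{(i+1)}=w_{j-1}+(1-\theta)u^{(i)},$$
where the second formula defines $z^{(n+1)}$. By nonexpansiveness, consecutive differences of the $z^{(i)}$ shrink by at least the factor $1-\theta$. Direct substitution gives
$$z^{(1)}-z^{(0)}=\theta d_{j-1},\qquad z^{(n)}-z^{(n+1)}=s_j+(1-\theta)d_j-w_{j-1}=\theta(q_j-d_j).$$
Because $n\ge\frac{\ln m}{2\theta}$, we conclude that
$$\|q_j-d_j\|^2\le(1-\theta)^{2n}\|d_{j-1}\|^2\le\|d_{j-1}\|^2/m.$$

*The residual.* Let $S=\sum_{j=1}^m\|d_j\|^2$ and $W=\sum_{j=1}^m\|q_j-d_j\|^2$. Then $W\le(S+3D)/m$ and $\sum_j\|q_j\|^2\le2S+2W$. Since $2T^2<5<m$, Lemma 6 yields
$$\frac{8m}{\pi^2}D\ge\Big(1-\frac5m\Big)S-2W\ge\Big(1-\frac7m\Big)S-\frac{6D}m.$$
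Now $S\ge m\|\hat u-\hat v\|^2$, and $6/m\le8/\pi^2$ for $m\ge8$. This proves (9).

*The cost.* Step 1 takes $k+1$ rounds. Each pass in step 3 takes two, and for $m\ge8$ the number of passes is at most
$$m+\frac{\ln m}{\delta^2}\sum_{j=1}^m\frac1{2j-1}\le m+\frac{4m^2}{\pi^2}\ln m\,(1+\ln m)\le m^2\ln^2m.$$

For claim 1, note that $k=N-O(N^{2/3}\ln^2N)$, and that the minimum in (9) is $o(1/k)$ because the decreases are summable. Claim 2 follows from (10), continuity of $\operatorname{prox}_h$, and closedness of the graph of $\partial G$. ∎

**Remark 10** (Two special cases). Take $\gamma=1/\mu$.

- If $h=0$ and $g+\frac\mu2\|\cdot\|^2$ is convex, Theorem 9 gives $\operatorname{dist}(0,\partial g(\hat v))^2\le(8/\pi^2+o(1))\mu\Delta/N$.
- If $g$ is convex and $h$ is $\mu$-strongly convex, subtract $\frac\mu2\|\cdot\|^2$ from both. The output then satisfies $\partial g(\hat v)\cap\partial h(\hat u)\ne\emptyset$ and $\|\hat u-\hat v\|^2\le(8/\pi^2+o(1))\Delta/(\mu N)$. The classical DCA estimate [2] for this certificate has constant $2$.

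## V. Lower bounds

A *proximal method* is a deterministic procedure that knows the dimension and the parameters $\gamma,M,\Delta$, with $s^0=0$. In each of $N$ rounds it submits at most $Q$ queries $(\tau,s)$, chosen from the answers of earlier rounds. For each query and each $f\in\{g,h\}$, it receives the least-norm element of $\operatorname{prox}_{\tau f}(s)$ and the value of $f$ there. It then outputs one or two vectors.

Under Assumption I, every $\tau>0$ is allowed. Under Assumption II we require $\tau\le\gamma$, the range in which the subproblems are guaranteed to be convex. Algorithms 1 and 2 are proximal methods with $Q=1$.

Replacing each $f$ by $\frac{a^2}\gamma f(\cdot/a)$ multiplies stepsizes by $\gamma$, residuals by $a$, and both $\mathcal R$ and $\Delta$ by $a^2/\gamma$. It therefore suffices to treat $\gamma=1$ and one value of $\Delta$. We also use the standard rotation argument, see [6].

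**Lemma 11.** *Let $n>N$ and $p\ge n+NQ+2$. Suppose that, for all allowed stepsizes, the least-norm proximal points of $g,h:\mathbb R^n\to\mathbb R\cup\{\infty\}$ map $E_j$ into $E_{j+1}$ for every $j<n$. Then for every proximal method there is $U\in\mathbb R^{p\times n}$ with orthonormal columns such that, on the instance $(g\circ U^\top,h\circ U^\top)$, each output $z$ satisfies $U^\top z\in E_N$.*

*Proof.* For any such $U$,
$$\operatorname{prox}_{\tau f\circ U^\top}(s)=s-UU^\top s+U\operatorname{prox}_{\tau f}(U^\top s).\tag{11}$$
Choose column $j$ after the queries of round $j$ are submitted, orthogonal to the earlier columns and to all queries so far. A query $s$ of round $j$ will then be orthogonal to columns $j,\dots,n$, so $U^\top s\in E_{j-1}$. By (11), its answer depends only on the first $j$ columns, and the construction is consistent. Choose columns $N+1,\dots,n$ last, orthogonal also to the outputs. ∎

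This rotation preserves Assumptions I and II, the value of $\Delta$ and, by (11), graph pairs and residuals. We may thus work in $\mathbb R^n$ and assume that the outputs lie in $E_N$.

### A. Convex components

**Theorem 12.** *Let $\gamma,\Delta>0$ and $p\ge NQ+N+5$. For every proximal method there is an instance satisfying Assumption I, with $\operatorname{env}_\gamma(0)-\inf\varphi=\Delta$, on which the following hold.*

1. *If the output is a point $s$, then $\|\operatorname{prox}_{\gamma g}(s)-\operatorname{prox}_{\gamma h}(s)\|^2\ge\dfrac{\gamma\Delta}{2N+5}$.*
2. *If the output is a graph pair $(x,y)$, then $\mathcal R(x,y)\ge\Big(1-\dfrac5{\sqrt M}\Big)\dfrac\Delta{N+5/2}$.*

*Proof.* Let $n=N+3$, $a_0=e_1$, and $a_i=e_i+e_{i+1}$ for $1\le i\le N+2$. With $c_0=1$ and the other coefficients ranging over $[0,1]$, define
$$K=\Big\{\sum_{i\text{ odd}}c_ia_i\Big\},\qquad C=\Big\{\sum_{i\text{ even}}c_ia_i\Big\},\qquad g=\delta_K,\qquad h=\sigma_C.$$
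Then $\operatorname{prox}_{\tau g}=\Pi_K$ and $\operatorname{prox}_{\tau h}(s)=s-\tau\Pi_C(s/\tau)$.

Distinct vectors $a_i$ of equal parity are orthogonal. Hence, for $i\ge1$, the coefficient $c_i$ of $\Pi_K(s)$ or $\Pi_C(s)$ is $\langle s,a_i\rangle/2$ clipped to $[0,1]$, and Lemma 11 applies. The inner product of a point of $K$ with a point of $C$ is $\sum_{i=1}^{N+2}c_{i-1}c_i$, so $\inf\varphi=-(N+2)$. Also $\operatorname{env}_1(0)=\frac12\operatorname{dist}(0,C)^2=\frac12$. Thus $\Delta=N+\frac52$.

1) Let $s\in E_N$, $v=\Pi_K(s)$ and $y=\Pi_C(s)$. The residual vector is $d=v+y-s$. Let $j$ be the first index with $c_j<1$ among the coefficients of $v$ and $y$. It exists because $c_{N+1}=0$.

If $j$ is odd, then $a_j$ is a feasible direction of $K$ at $v$, so
$$0\ge\langle s-v,a_j\rangle=\langle y-d,a_j\rangle\ge c_{j-1}-\langle d,a_j\rangle=1-\langle d,a_j\rangle.$$
If $j$ is even, the same holds with $v$ and $y$ exchanged. Since $\|a_j\|^2=2$, we get $\|d\|^2\ge\frac12$, as claimed.

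2) We must show $\mathcal R\ge1-5/\sqrt M$, so we may assume $M\ge25$ and $\mathcal R<1$. If $y\in\partial h(x)$, put $(P,P',z,z')=(K,C,x,y)$. Otherwise put $(P,P',z,z')=(C,K,y,x)$ and substitute $1/\tau$ for $\tau$ in the integral. In both cases $z'\in P'\cap E_N$, $z\in N_{P'}(z')$, and
$$\mathcal R=\int_{1/M}^M\frac{\|\Pi_P(z+\tau z')-z\|^2}{2\tau^2}\,d\tau.$$
Let $\varrho=\operatorname{dist}(z,P)$. Then $\varrho^2(M-1/M)/2\le\mathcal R<1$, so $\varrho<1.5/\sqrt M$.

Let $c_i$ denote the coefficients of $z'$ and of $\Pi_P(z)$, according to parity. Let $j$ be the first index of the parity of $P'$ with $c_j<1$, which exists because $z'\in E_N$. Normality gives $\langle z,a_j\rangle\le0$, and therefore
$$c_{j-1}\le\langle\Pi_P(z),a_j\rangle\le\sqrt2\,\varrho<1.$$
Since $c_0=1$, this forces $j\ge2$. With $a=a_{j-1}$, we then have $\langle z',a\rangle\ge c_{j-2}=1$ and
$$\tfrac12\langle z,a\rangle\le c_{j-1}+\varrho/\sqrt2\le\varepsilon:=4/\sqrt M.$$
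By the clipping formula,
$$\|\Pi_P(z+\tau z')-z\|\ge\tfrac1{\sqrt2}\langle\Pi_P(z+\tau z')-z,a\rangle\ge\sqrt2\min\{\tau/2,\,1-\varepsilon\}.$$
The integral of $\min\{\tau/2,1-\varepsilon\}^2/\tau^2$ over $(0,\infty)$ equals $1-\varepsilon$, and the part outside $[1/M,M]$ is at most $\frac5{4M}$. Hence $\mathcal R\ge1-5/\sqrt M$. ∎

### B. A hypoconvex component

The next instance is a chain of involutes of the unit circle.

**Theorem 13.** *Let $\gamma,\Delta>0$ and $p\ge NQ+N+3$. For every proximal method there is an instance satisfying Assumption II, with $h=0$ and $\operatorname{env}_\gamma(0)-\inf\varphi=\Delta$, such that every proximal triple $(s,u,v)$ at the output $s$ satisfies*
$$\|u-v\|^2\ge\frac{8\gamma\Delta}{\pi^2(N+1)}.$$

*Proof.* For $t\in[0,\frac\pi2]$, let
$$X(t)=\cos t+t\sin t,\qquad Y(t)=\sin t-t\cos t.$$
This curve runs from $(1,0)$ to $(\frac\pi2,1)$ with velocity $t(\cos t,\sin t)$. Define $\chi:[0,\frac\pi2]\to[0,1]$ by $\chi=0$ on $[0,1]$ and $\chi(X(t))=Y(t)$. Its slope at $X(t)$ is $\tan t$, so $\chi$ is continuous, nondecreasing and convex. Let $n=N+1$ and
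$$K=\big\{v\in[0,\tfrac\pi2]^n:\ v_1\ge1,\ \ v_{i+1}\ge\chi(v_i)\text{ for }i<n\big\},\qquad g=\delta_K-\tfrac12\|\cdot\|^2.$$
Assumption II holds with $\gamma=1$ and $h=0$. Moreover $\operatorname{env}_1(0)=0$ and $\inf\varphi=-n\pi^2/8$, so $\Delta=(N+1)\pi^2/8$. It remains to show that the residual at the output is at least $1$.

For $\tau\le1$, the set $\operatorname{prox}_{\tau g}(s)$ consists of the minimizers of $\frac{1-\tau}2\|v\|^2-\langle s,v\rangle$ over $K$. Suppose $s\in E_j$. Replace the coordinates of $v\in K$ after the $j$th by $(\chi(v_j),0,\dots,0)$, or by $(1,0,\dots,0)$ if $j=0$. The new point is feasible, its cost is no larger, and its norm is smaller unless nothing has changed. Hence the least-norm minimizer lies in $E_{j+1}$, and Lemma 11 applies.

Now let $s\in E_N$ and $v\in\operatorname{prox}_g(s)$, so that $u=s\in N_K(v)$. If $v_n\ge1$, then $\|v-s\|\ge1$ because $s_n=0$.

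Otherwise, let $j<n$ be the last index with $v_j\ge1$. Since $\chi(v_j)\le v_{j+1}<1$, we have $v_j=X(t)$ and $v_{j+1}\ge Y(t)$ for some $t\in[0,\frac\pi2)$. For $t'>t$ close to $t$, the point
$$v+\big(X(t')-X(t)\big)e_j+\big(Y(t')-Y(t)\big)e_{j+1}$$
is still in $K$, because its coordinate $j+1$ stays in $[Y(t'),1)$, where $\chi$ vanishes. As $t'\downarrow t$, the normalized displacement tends to the unit vector $a=\cos t\,e_j+\sin t\,e_{j+1}$. Thus $\langle s,a\rangle\le0$, and
$$\|v-s\|\ge\langle v-s,a\rangle\ge X(t)\cos t+Y(t)\sin t=1.\qquad\blacksquare$$

Theorems 9 and 13 together give the exact asymptotic complexity.

**Corollary 14.** *Fix $Q\ge1$. Let $\mathcal C_N$ be the infimum, over $N$-round proximal methods returning a proximal triple, of the worst-case ratio $\|u-v\|^2/(\gamma\Delta)$ over all dimensions and all instances of Assumption II with $\Delta>0$. Then*
$$\frac8{\pi^2(N+1)}\le\mathcal C_N\le\frac{8}{\pi^2N}\big(1+O(N^{-1/3}\ln^2N)\big),\qquad\text{so that}\qquad\lim_{N\to\infty}N\,\mathcal C_N=\frac8{\pi^2}.$$

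## VI. Conclusions

Varying the stepsize of the DC envelope makes every proximal evaluation a descent step, with an optimal leading constant for the integrated residual as the stepsize range widens. Keeping the stepsize fixed and refining one well-chosen iterate gives the constant $8/\pi^2$, which is exact for hypoconvex $g$.

Two questions are not settled here. For convex $g$ and the residual at a single stepsize, our bounds place the constant in $[\frac12,1]$ per evaluation and in $[\frac12,8/\pi^2]$ per round. The lower bounds also concern only deterministic methods in high dimension.
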